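\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,cite}

\newtheorem{thm}{Theorem}
\theoremstyle{definition}
\newtheorem{defi}{Definition}
\newtheorem{rem}{Remark}

\newcommand{\tG}{\mathcal{G}}
\newcommand{\tL}{\mathcal{L}}
\newcommand{\tK}{\mathcal{K}}
\newcommand{\di}{\mathrm{diag}}
\newcommand{\sym}{\mathrm{sym}}
\newcommand{\av}{\mathrm{av}}

\title{A Short Proof of Robust Consensus for Linear Multi-Agent Systems\\ under Sector-Bounded Input Constraints or Uncertainties}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper gives a short proof of a theorem of Nguyen, Narikiyo and Kawanishi: for identical linear agents with sector-bounded inputs on a connected undirected graph, two linear matrix inequalities (LMIs) at the extreme non-zero Laplacian eigenvalues guarantee global consensus.
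First, one substitution bounds the derivative of a Lyapunov function by an expression that is affine in the Laplacian.
Next, this expression is recognized as a sum of quadratic forms of the LMI matrix itself, which finishes the proof.
The same bound gives sufficient conditions for balanced directed graphs with a spanning tree.
Finally, examples illustrate these conditions and show that the original condition for directed cycles is not sufficient as printed.
\end{abstract}

%==========================================================================
\section{Introduction}

In a multi-agent system (MAS), consensus means that all states approach one another although each agent only hears from its neighbors.
For identical linear agents, the problem splits into one small stability problem for each non-zero eigenvalue of the graph Laplacian \cite{Fax,Olfati}.
Constrained or uncertain actuators destroy this splitting, because their nonlinearities act agent by agent and may differ between agents.

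A common remedy is to view the MAS as a network of Lur'e systems.
This was done in \cite{Takaba} for single-input agents with saturation and in \cite{Zhang} for incremental nonlinearities, while \cite{DalCol} used a sector condition for regional synchronization.
Nguyen, Narikiyo and Kawanishi \cite[Theorem~1]{NNK} allowed several inputs, each with an arbitrary sector, and computed a consensus gain for undirected graphs from two small LMIs.
Their proof builds a matrix inequality for the whole network and reduces it to these LMIs by a chain of transformations, through inequalities that are quadratic in the Laplacian.
The companion paper \cite{NNK2} takes the same route.
More recently, Namba \cite{Namba} analyzed a different protocol, for optimal coordination with a given gain, by passing to modal coordinates and evaluating a matrix inequality on each mode.
Of the arguments known to us, that one is closest to ours.

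This paper makes three contributions.
First and mainly, it proves \cite[Theorem~1]{NNK} in full generality by one scalar computation, in which the LMIs are used exactly as they are stated.
Second, it observes that the computation extends to balanced directed graphs with a spanning tree. The LMIs are then imposed at the non-zero eigenvalues if the Laplacian is normal, or in general at the vertices of a triangle containing its restricted numerical range.
Third, it gives a counterexample to the directed-cycle theorem printed in the arXiv version of \cite{NNK}, for which the normal case is a valid replacement.

The tools are classical, and only their arrangement is claimed here.
The Lyapunov function, the diagonal multiplier and the convexity in the eigenvalue are those of \cite{NNK}.
Subtracting a sector slope from the input is the usual loop transformation \cite{Khalil}, also used in \cite{Namba}.
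Our scaling of the signals corresponds to the standard change of variables in LMI synthesis \cite{Boyd}.

As for notation, $\mathbf{1}_N$ is the all-ones vector, $I_N$ is the identity matrix, $j$ is the imaginary unit, and $\otimes$ is the Kronecker product.
A bar means complex conjugation, a star means conjugate transposition, and $\sym(A)\triangleq A+A^T$.
The symbols $\succ,\succeq,\prec,\preceq$ refer to the definiteness of real symmetric or Hermitian matrices.

%==========================================================================
\section{Problem Setting}

\subsection{Graph Theory}

The $N\ge2$ agents are the vertices of a graph $\tG$ with weights $a_{il}\ge0$, where $a_{il}>0$ when agent $i$ listens to agent $l\ne i$.
The Laplacian $\tL$ has the entries $\tL_{il}=-a_{il}$ for $l\neq i$ and $\tL_{ii}=\sum_{l\ne i}a_{il}$, so $\tL\mathbf{1}_N=0$.
The graph is balanced if also $\tL^T\mathbf{1}_N=0$, and undirected if $\tL=\tL^T$.
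If $\tG$ is balanced and has a spanning tree, then zero is a simple eigenvalue of $\tL$ \cite{Olfati}.
For a connected undirected graph, the eigenvalues are $0=\lambda_1<\lambda_2\le\cdots\le\lambda_N$, and real orthonormal eigenvectors $\phi_r$ give
\begin{equation}
\label{spectral}
I_N=\sum_{r=1}^N\phi_r\phi_r^T,\qquad
\tL=\sum_{r=1}^N\lambda_r\phi_r\phi_r^T,\qquad
\phi_1=\mathbf{1}_N/\sqrt N .
\end{equation}

\subsection{Problem Description}

The closed-loop MAS of \cite{NNK} is
\begin{equation}
\label{mas}
\dot x_i=Ax_i+Bu_i,\qquad
u_{i,k}=f_{i,k}(z_{i,k}),\qquad
z_i=\sum_{l=1}^N\tL_{il}\tK x_l ,
\end{equation}
for $i=1,\ldots,N$ and $k=1,\ldots,m$, with $x_i\in\mathbb{R}^n$, $u_i,z_i\in\mathbb{R}^m$ and a gain $\tK\in\mathbb{R}^{m\times n}$.
The constraints or uncertainties are continuous functions $f_{i,k}:\mathbb{R}\to\mathbb{R}$ such that
\begin{equation}
\label{sector}
(f_{i,k}(\sigma)-\delta_{k,1}\sigma)(f_{i,k}(\sigma)-\delta_{k,2}\sigma)\le0
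\quad\forall\,\sigma\in\mathbb{R},
\end{equation}
for given real numbers $\delta_{k,1}<\delta_{k,2}$.
We write $\Delta_1\triangleq\di\{\delta_{k,1}\}$ and $\Delta_2\triangleq\di\{\delta_{k,2}\}$.
The right-hand side of \eqref{mas} is continuous and grows at most linearly, so solutions exist and extend to all $t\ge0$.
Their uniqueness will not be needed.

\begin{defi}
The MAS \eqref{mas} achieves \emph{robust consensus} if $\|x_i(t)-x_l(t)\|\to0$ as $t\to\infty$ for all $i,l$, along every solution and for all continuous $f_{i,k}$ satisfying \eqref{sector}.
\end{defi}

The paper \cite{NNK} also assumes that $(A,B)$ is stabilizable and that $A$ has no eigenvalue with positive real part. Neither assumption is used below.

%==========================================================================
\section{Robust Consensus Analysis and Design}

Given $\epsilon>0$ and real matrices $X=X^T\in\mathbb{R}^{n\times n}$, $Y\in\mathbb{R}^{m\times n}$, $Z=Z^T\in\mathbb{R}^{m\times m}$, the LMI matrix of \cite{NNK} is
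\begin{equation}
\label{M}
M(\lambda)\triangleq
\begin{bmatrix}
\sym(AX+\lambda B\Delta_2Y)+\epsilon X & BZ+\frac12\lambda Y^T(\Delta_1-\Delta_2)\\[2pt]
ZB^T+\frac12\lambda(\Delta_1-\Delta_2)Y & -Z
\end{bmatrix}
=F+\frac\lambda2\,\sym(G),
\end{equation}
where
\[
F\triangleq\begin{bmatrix}\sym(AX)+\epsilon X& BZ\\ ZB^T&-Z\end{bmatrix},\qquad
G\triangleq\begin{bmatrix}2B\Delta_2Y&0\\(\Delta_1-\Delta_2)Y&0\end{bmatrix}.
\]
Let $x_\av$ and $u_\av$ denote the averages of the $x_i$ and of the $u_i$.
The following is \cite[Theorem~1]{NNK}, together with its exponential rate.

\begin{thm}
\label{thm-main}
Let $\tG$ be {\bf undirected} and connected. Suppose that $\epsilon>0$ and $X,Y,Z$ satisfy
\begin{equation}
\label{lmi}
M(\lambda_2)\preceq0,\qquad M(\lambda_N)\preceq0,\qquad X\succ0,\qquad Z\succ0\ \text{diagonal}.
\end{equation}
Then the MAS \eqref{mas} with $\tK=YX^{-1}$ achieves robust consensus. More precisely, along every solution,
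\begin{equation}
\label{decay}
V(t)\le e^{-\epsilon t}V(0),\qquad\text{where}\quad
V\triangleq\sum_{i=1}^N(x_i-x_\av)^TX^{-1}(x_i-x_\av).
\end{equation}
\end{thm}

\begin{proof}
Define $w_i=[p_i^T,q_i^T]^T$ by
\begin{equation}
\label{subst}
x_i=x_\av+Xp_i,\qquad u_i=\Delta_2z_i+Zq_i .
\end{equation}
Then $\sum_ip_i=0$ and $V=\sum_ip_i^TXp_i$, while $\tL\mathbf{1}_N=0$ gives $z_i=\sum_l\tL_{il}Yp_l$.
Moreover $X\dot p_i=AXp_i+B(u_i-u_\av)$, and $u_\av$ drops out of $\dot V$ because $\sum_ip_i=0$.
Since $Z\succ0$ is diagonal, \eqref{sector} gives $q_i^T(u_i-\Delta_1z_i)\le0$.
Hence, substituting first for $u_i$ and then for $z_i$,
\begin{align}
\dot V+\epsilon V
&\le\sum_i\Big[2p_i^T(AXp_i+Bu_i)+\epsilon p_i^TXp_i-q_i^T(u_i-\Delta_1z_i)\Big]\nonumber\\
&=\sum_i\Big[w_i^TFw_i+\big(2p_i^TB\Delta_2+q_i^T(\Delta_1-\Delta_2)\big)z_i\Big]\nonumber\\
&=\sum_iw_i^TFw_i+\sum_{i,l}\tL_{il}\,w_i^TGw_l .
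\label{key}
\end{align}
By \eqref{spectral}, the last line equals
\[
\sum_{r=1}^N\hat w_r^TM(\lambda_r)\hat w_r,\qquad \hat w_r\triangleq[w_1,\ldots,w_N]\,\phi_r .
\]
The terms with $r\ge2$ are non-positive, because $M$ is affine and $\lambda_r\in[\lambda_2,\lambda_N]$.
So is the first term: the upper block of $\hat w_1$ is $\sum_ip_i/\sqrt N=0$, so only the block $-Z$ contributes.
Thus $e^{\epsilon t}V(t)$ is non-increasing. This proves \eqref{decay}, and consensus follows from $X\succ0$.
\end{proof}

\begin{rem}
The proof in \cite{NNK} starts from a matrix inequality of order $N(n+m)$.
It takes a Schur complement, applies two congruences, completes a square in a matrix polynomial of degree two in $\lambda_r$, takes a second Schur complement, and invokes LaSalle's principle.
Of these steps, only the eigenvector expansion remains above.
The reason is that $(p_i,q_i)$ are the variables in which \eqref{M} is already written.
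In these variables just one factor of the sector inequality contains $z_i$, so the term $\tL^T\tL$ never appears and does not have to be removed.
\end{rem}

\begin{rem}
The argument of \cite{Namba} also avoids Schur complements.
To adapt it to Theorem~\ref{thm-main}, one would convert \eqref{lmi} by a congruence into an inequality for $X^{-1}$, $\tK$ and $Z^{-1}$, derive the modal dynamics, and carry the weighted sector condition over to modal coordinates.
Here the conversion is absorbed into \eqref{subst}, and the dynamics and the sector condition are used only agent by agent.
The spectrum enters once, to evaluate the scalar \eqref{key}.
\end{rem}

In particular, the derivation of \eqref{key} used nothing about the graph except $\tL\mathbf{1}_N=0$, so it also applies to directed networks.
For $\mu\in\mathbb{C}$, extend \eqref{M} to the Hermitian matrix
\[
M(\mu)\triangleq F+\tfrac12(\mu G+\bar\mu G^T),
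\]
and recall the restricted numerical range \cite{Cameron},
\[
\mathcal{W}(\tL)\triangleq\{\phi^*\tL\phi:\ \phi\in\mathbb{C}^N,\ \|\phi\|=1,\ \mathbf{1}_N^T\phi=0\}.
\]

\begin{thm}
\label{thm-dir}
Let $\tG$ be a {\bf balanced directed} graph with a spanning tree, and let $\mathcal{S}\subset\mathbb{C}$ be one of the following sets:
\begin{itemize}
\item[(a)] the non-zero eigenvalues of $\tL$, provided that $\tL$ is normal, as it is for an unweighted directed cycle;
\item[(b)] the three vertices of a non-degenerate triangle containing $\mathcal{W}(\tL)$.
\end{itemize}
Suppose that $\epsilon>0$, $X\succ0$, $Z\succ0$ is diagonal, and $M(\mu)\preceq0$ for all $\mu\in\mathcal{S}$.
Then the MAS \eqref{mas} with $\tK=YX^{-1}$ satisfies \eqref{decay} and achieves robust consensus.
\end{thm}

\begin{proof}
Keep $\phi_1=\mathbf{1}_N/\sqrt N$, and put $\nu_1=0$ and $\Pi=I_N-\phi_1\phi_1^T$.
It is enough to find finitely many vectors $\phi_r\in\mathbb{C}^N$, orthogonal or not, and numbers $\nu_r\in\mathcal{S}$, $r\ge2$, such that
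\begin{equation}
\label{frame}
\Pi=\sum_{r\ge2}\phi_r\phi_r^*,\qquad \tL=\sum_{r\ge2}\nu_r\phi_r\phi_r^* .
\end{equation}
Indeed, with $\hat w_r=[w_1,\ldots,w_N]\bar\phi_r$, the real number \eqref{key} then equals
\[
\mathrm{Re}\sum_{r\ge1}\hat w_r^*(F+\nu_rG)\hat w_r=\sum_{r\ge1}\hat w_r^*M(\nu_r)\hat w_r .
\]
The first term is non-positive as before, and the others are non-positive by hypothesis.

In case (a), \eqref{frame} is the spectral theorem.
In case (b), it is a form of Mirman's dilation theorem \cite{Mirman,ChoiLi}, whose short proof we recall.
Let $\mathcal{S}=\{\mu_1,\mu_2,\mu_3\}$, write the barycentric coordinates of $\mu\in\mathbb{C}$ as $b_s(\mu)=\alpha_s+\beta_s\mu+\bar\beta_s\bar\mu$ with $\alpha_s\in\mathbb{R}$, and set
\[
H_s\triangleq\alpha_s\Pi+\beta_s\tL+\bar\beta_s\tL^T,\qquad s=1,2,3 .
\]
Each $H_s$ is Hermitian, and $H_s\mathbf{1}_N=0$ because $\tG$ is balanced.
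For a unit vector $\phi\perp\mathbf{1}_N$ we have $\phi^*H_s\phi=b_s(\phi^*\tL\phi)\ge0$, so $H_s\succeq0$.
Comparing the coefficients of $1,\mu,\bar\mu$ in the identities $\sum_sb_s(\mu)=1$ and $\sum_s\mu_sb_s(\mu)=\mu$ gives $\sum_sH_s=\Pi$ and $\sum_s\mu_sH_s=\tL$.
Writing each $H_s$ as a sum of matrices $\phi\phi^*$ yields \eqref{frame}.
\end{proof}

%==========================================================================
\section{Numerical Examples}

Both examples have $N=3$ and can be checked by hand.

\subsection{Consensus under Input Uncertainties}

Take integrators, $A=0$ and $B=1$, with the sector $[0.7,1.2]$.
For $X=1$, $Y=-1$, $Z=\frac14$ and $\epsilon=1.4$,
\[
M(\mu)=\begin{bmatrix}1.4-2.4\,\mathrm{Re}\,\mu&\frac14(1+\bar\mu)\\[2pt]\frac14(1+\mu)&-\frac14\end{bmatrix},
\]
and the determinant shows that $M(\mu)\preceq0$ exactly on the disc $|\mu-3.8|\le2.8$.

The undirected path $2\leftrightarrow1\leftrightarrow3$ has the non-zero eigenvalues $1$ and $3$, so Theorem~\ref{thm-main} applies with $\tK=-1$.
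The bound \eqref{decay} is attained for $f_{i,1}(\sigma)=0.7\sigma$ and $x(0)=[0,1,-1]^T$.

Next, the unweighted directed cycle has the non-zero eigenvalues $(3\pm j\sqrt3)/2$. They lie in the disc, so Theorem~\ref{thm-dir}(a) applies with the same gain.

Lastly, increase both $a_{12}$ and $a_{21}$ in this cycle by one. The graph stays balanced, but $\tL$ is no longer normal.
On $\mathbf{1}_3^\perp$, its symmetric part has the eigenvalues $1.5$ and $3.5$, and its skew-symmetric part has the eigenvalues $\pm j\sqrt3/2$.
Hence every $\mu\in\mathcal{W}(\tL)$ satisfies $1.5\le\mathrm{Re}\,\mu\le3.5$ and $|\mathrm{Im}\,\mu|\le\sqrt3/2$.
This rectangle lies in the triangle with vertices $1.5\pm1.5j$ and $6.5$, all three of which belong to the disc. Thus Theorem~\ref{thm-dir}(b) applies.

\subsection{Failure of the Printed Condition for Directed Cycles}

For an unweighted directed cycle, \cite{NNK} sets $\theta_i=2\pi(i-1)/N$ and
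\begin{gather*}
\hat\Delta_i=\sqrt{2(1-\cos\theta_i)}\,(\Delta_1-\Delta_2),\qquad
\tilde\Delta_i=(1-\cos\theta_i)(\Delta_1+\Delta_2)-\hat\Delta_i,\\
\mathbb{Y}_i=-\tfrac12\sin\theta_i\;\sym(B(\Delta_1+\Delta_2)Y),\qquad i=2,\ldots,N .
\end{gather*}
When $\mathbb{Y}_i=0$, the condition claimed there to be sufficient, \cite[(12)]{NNK}, consists of two copies of
\begin{equation}
\label{printed}
\begin{bmatrix}
\sym(AX+\frac12B\tilde\Delta_iY)+\epsilon X&BZ+Y^T\hat\Delta_i\\
ZB^T+\hat\Delta_iY&-Z
\end{bmatrix}\preceq0 .
\end{equation}
Choose $n=m=2$, $\epsilon=\frac12$, $\Delta_1=0.9I_2$, $\Delta_2=1.1I_2$ and
\[
A=-I_2,\qquad B=X=Z=I_2,\qquad Y=2J,\qquad J=\begin{bmatrix}0&1\\-1&0\end{bmatrix}.
\]
All standing assumptions of \cite{NNK} hold, and $\mathbb{Y}_i=0$ because $\sym(J)=0$.
For $i=2,3$, the upper blocks of \eqref{printed} are $-\frac32I_2$ and $C=I_2+\frac{2\sqrt3}{5}J$.
Since $CC^T=\frac{37}{25}I_2\prec\frac32I_2$, the condition holds strictly.

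However, the admissible choice $f_{i,k}(\sigma)=\sigma$ gives $\dot x=(-I_6+2\tL\otimes J)x$ for the stacked state $x$.
The eigenvalue $(3+j\sqrt3)/2$ of $\tL$ and the eigenvalue $-j$ of $J$ produce the closed-loop eigenvalue $\sqrt3-1-3j$, with an eigenvector whose average over the agents is zero.
The real or imaginary part of this growing mode is a solution with unbounded disagreement, so consensus fails.
The error lies in $\mathbb{Y}_i$: it stands for the imaginary part of a Hermitian matrix, and should therefore be built from the skew-symmetric part of $B(\Delta_1+\Delta_2)Y$.
The undirected theorem is not affected.

%==========================================================================
\section{Conclusion}

The robust consensus theorem of \cite{NNK} for connected undirected graphs follows from the substitution \eqref{subst}, the scalar bound \eqref{key} and the spectral theorem.
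Because that bound is affine in the Laplacian, it also gives sufficient LMI conditions for balanced directed graphs with a spanning tree, including a valid condition for unweighted directed cycles.
Unbalanced graphs, and the conservatism of the triangle condition, are not addressed here.

%==========================================================================
\end{document}
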